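# Limit Cycles of Mean-Field Neural Gradient Descent-Ascent for Conditional Moment Equations, and Their Removal by Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent-ascent between two infinitely wide two-layer networks trained to solve a conditional moment equation. The known error bound is $\mathcal O(T^{-1}+\alpha^{-1})$, where $T$ is the time and $\alpha$ is the output scale. It says nothing about the estimator when the objective is unregularized, which is the case where the saddle point solves the equation.

We show that the error can then *grow* linearly in $\alpha$. For every large $\alpha$, and every scale and learning rate of the adversary, we construct a linear instrumental variables model with two regressors on which the flow, started from the standard Gaussian, converges to an attracting limit cycle. On the cycle, the estimate of a coefficient equal to $1$ swings beyond $\pm c\alpha$, and the parameters move a Wasserstein distance at least $c$, for an absolute constant $c>0$. The neural tangent kernel dynamics of the same model converge to the solution. The result covers ReLU, softplus, GELU and SiLU networks, and it survives a small strongly convex regularizer.

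We then prove that weight decay of order $\alpha^{-1}$ on a homogeneous adversary removes the instability for general linear conditional moment equations. The last iterate converges, and its residual is $\mathcal O(\alpha^{-1})$ in the adversary's dual norm. This requires no noise, no separation of time scales, and no laziness of the adversary.

## 1 Introduction

Instrumental variables regression, policy evaluation and several other problems ask for a function $f_0$ with $\mathbb E[\Phi(X,Z;f_0)\mid Z]=0$, where $\Phi$ is affine in $f$. Adversarial estimation replaces this equation by the game

$$\min_f\max_g\ \mathcal L(f,g),\qquad \mathcal L(f,g)=\mathbb E\big[g(Z)\,\Phi(X,Z;f)-\tfrac12 g(Z)^2\big]+\lambda\|f\|^2. \tag{1.1}$$

Zhu et al. (2024) represent the learner $f$ and the adversary $g$ by two-layer networks with output scale $\alpha$, and analyze the mean-field limit of stochastic gradient descent-ascent. Writing $(f^*,g^*)$ for the saddle point, their Theorem 4.7 states that

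$$\inf_{t\le T}\ \big\{\lambda\|f_t-f^*\|^2+\|g_t-g^*\|^2\big\}=\mathcal O(T^{-1}+\alpha^{-1}). \tag{1.2}$$

Their proof also keeps the parameters within Wasserstein distance $\mathcal O(\alpha^{-1})$ of the initialization, up to the first time at which the error is $\mathcal O(\alpha^{-1})$.

A positive $\lambda$ biases $f^*$, so solving the equation calls for $\lambda=0$ or $\lambda\to0$. At $\lambda=0$, however, $g^*=0=g_{t=0}$, and (1.2) already holds before training starts. This leaves two questions.

- Without regularization, does the flow solve the equation up to an error that vanishes as $\alpha$ grows?
- If it does not, is there a small change to the algorithm that does?

One would expect a positive answer to the first question. The term $-g^2/2$ acts as friction, the linearized flow never moves away from the solution in parameter space, and a large $\alpha$ makes both networks nearly linear in their parameters.

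The answer is negative (Theorem 4.4). In a linear instrumental variables model, the flow reduces exactly to two damped oscillators coupled by a nonconservative force of size $\alpha^{-1}$. When their frequencies are close to the ratio $1:2$, friction in the fast oscillator feeds energy into the slow one. This continues until the parameters have moved by a constant, at which point the error is of order $\alpha$. The data stay bounded and the instruments stay strong. Only the units of measurement and one regression coefficient depend on $\alpha$.

The answer to the second question is positive (Theorem 4.6). Because $g^*=0$, a homogeneous adversary satisfies an exact energy identity, however far its features move. A small weight decay then absorbs the learner's nonlinearity for all time and gives the learner a path of finite length. On our example, it reduces the error from order $\alpha$ to order $\alpha^{-1}$.

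### 1.1 Related Works

**Adversarial Estimation.** Dikkala et al. (2020) study the statistical error of minimax estimators, including those with a norm penalty on the adversary. Liao et al. (2020) and Wai et al. (2020) analyze neural descent-ascent in the kernel regime, with the parameters projected onto a ball around the initialization. Our example shows that the flow need not stay in such a ball by itself. Chen et al. (2025) treat instrumental variables regression by a bilevel mean-field Langevin algorithm.

**Minimax Dynamics.** Hidden bilinear games have conservative cycles, while hidden strictly convex-concave games admit convergence results under separable parameterizations (Vlatakis-Gkaragkounis et al., 2019, 2021). Patel and Vlatakis-Gkaragkounis (2025) prove convergence for sufficiently wide two-layer networks when the hidden game is strongly convex-concave.

The closest negative results are those of Mourrat (2026), under a two-sided Polyak–Łojasiewicz condition, and Mourrat and Pillaud-Vivien (2026), for mean-field Langevin descent-ascent. The latter uses a double-well payoff and initial laws concentrated near a cycle. Here the game is quadratic in the functions, and the flow starts within $\mathcal O(\alpha^{-1})$ of a solution. To our knowledge, this is the first proof that descent-ascent can carry arbitrarily lazy networks from their standard initialization to a limit cycle of constant size.

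Convergence results for mean-field games typically assume that the flow converges (Domingo-Enrich et al., 2020), use noise and two time scales (Lu, 2023), or are local (Wang and Chizat, 2026; Seo et al., 2026; An and Wang, 2026). Theorem 4.6 needs neither of the first two, and its adversary starts far from its limit.

**Mean-field Analysis and Borrowed Tools.** Lazy training is quantified by Chizat et al. (2019) and Boix-Adserà and Littwin (2023) for minimization, where the loss cannot grow. The reduction of wide networks to linear ones under odd symmetry is due to Hajjar and Chizat (2023). Solving linear networks through conserved quantities is standard (Saxe et al., 2014; Azulay et al., 2021). We find the cycle by the classical Melnikov averaging method (Sanders et al., 2007), and instability caused by friction is well known in mechanics (Krechetnikov and Marsden, 2007).

The last step of Theorem 4.6 adapts the escape argument of Chizat and Bach (2018); see also Petit et al. (2026). Those works assume that the flow converges. We prove convergence first, by an estimate similar to the perceptron bound of Novikoff (1962).

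## 2 Preliminaries

We write $\|\cdot\|$ for the $L^2$ norm under the data distribution, $|\cdot|$ for the Euclidean norm, and $W_2$ for the Wasserstein distance. For a vector $u$, let $\langle u\rangle=(1+|u|^2)^{1/2}$.

### 2.1 Functional Conditional Moment Equations

The residual of a function $f$ is

$$r_f(z)=\mathbb E[\Phi(X,Z;f)\mid Z=z]=\mathbb E[\Phi(X,Z;0)\mid Z=z]+(Af)(z),$$

where $A$ is linear. If $r_{f_0}=0$, then $(f_0,0)$ is a saddle point of (1.1) with $\lambda=0$. Throughout, $f_0$ denotes such a solution. The networks themselves start at the zero function.

### 2.2 A Linear Instrumental Variables Model

Let $(\bar X_1,\bar Z_1)$ and $(\bar X_2,\bar Z_2)$ be independent, each with density $\frac14(1+xz/2)$ on $[-1,1]^2$. All four variables have variance $1/3$, and $\mathbb E[\bar X_j\mid\bar Z]=\bar Z_j/6$. Given $p,q_1,q_2,w_2\in(0,1]$, set $w=(1,w_2)$ and

$$X=(\bar X_1,\,p\bar X_2),\qquad Z=(q_1\bar Z_1,\,q_2\bar Z_2),\qquad Y=w^\top X+\bar X_1-\bar Z_1/6. \tag{2.1}$$

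With $\Phi=Y-f(X)$, the function $f_0(x)=w^\top x$ solves the equation. Every linear $f$ satisfies $\|r_f\|=\|f-f_0\|/6$, so the strength of the instruments does not depend on the four parameters. The second moments are

$$\Sigma_{ZX}=\tfrac1{18}\operatorname{diag}(q_1,\,pq_2),\qquad \Sigma_{ZZ}=\tfrac13\operatorname{diag}(q_1^2,\,q_2^2),\qquad \Sigma_{XX}=\tfrac13\operatorname{diag}(1,\,p^2).$$

## 3 Algorithms

**Mean-Field Gradient Descent-Ascent.** The two networks are

$$f(\cdot;\mu)=\alpha\int\phi(\cdot;\theta)\,\mathrm d\mu(\theta),\qquad g(\cdot;\nu)=\alpha_g\int\psi(\cdot;\omega)\,\mathrm d\nu(\omega).$$

The neurons start from standard Gaussian laws $\mu_0,\nu_0$ and follow

$$\dot\theta_t=-\alpha^{-2}\,\nabla\frac{\delta\mathcal L}{\delta\mu}(\theta_t),\qquad \dot\omega_t=\eta_g\Big[\nabla\frac{\delta\mathcal L}{\delta\nu}(\omega_t)-2\tau\alpha_g\,\omega_t\Big]. \tag{3.1}$$

The variations are evaluated at the current laws $(\mu_t,\nu_t)$, whose second moments are required to be locally bounded in time. We write $f_t,g_t$ for the corresponding networks. The flow of Zhu et al. (2024) is the case $\alpha_g=\alpha$, $\eta_g=\alpha^{-2}$, $\tau=0$.

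**Weight Decay.** A positive $\tau$ subtracts $\tau\alpha_g\int|\omega|^2\,\mathrm d\nu$ from the objective. The learner's update is unchanged.

## 4 Main Results

We state the assumptions in §4.1, construct the limit cycle in §4.2, and prove convergence under weight decay in §4.3.

### 4.1 Assumptions

The first assumption is used for the negative result.

**Assumption 4.1 (Rectifier Networks).** The neurons are $\phi(x;\theta)=\beta\sigma(a^\top x)$ and $\psi(z;\omega)=\beta\sigma(a^\top z)$, with parameters $(\beta,a)$. The activation $\sigma$ is Lipschitz and satisfies $\sigma(t)-\sigma(-t)=t$.

ReLU, softplus, GELU, SiLU and $\sigma(t)=t/2$ all qualify. Corollary 4.5 treats bounded neurons with a bias.

The second assumption is used for the positive result. For a bounded function $e$, let $V_e(\omega)=\mathbb E[e(Z)\psi(Z;\omega)]$.

**Assumption 4.2 (Smooth Learner, Homogeneous Adversary).** There is a constant $B$ such that the following hold.

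1. $|\Phi(x,z;0)|\le B$, and $f\mapsto\Phi(x,z;f)-\Phi(x,z;0)$ is integration against a signed measure of total variation at most $B$.
2. $\phi$ is $C^2$ in $\theta$. The functions $\phi(\cdot;0)$, $\nabla\phi(\cdot;0)$ and $\nabla^2\phi$ are bounded by $B$, and $f(\cdot;\mu_0)=0$.
3. $\psi$ is positively $2$-homogeneous in $\omega\in\mathbb R^D$, and $|\psi(z;\omega)-\psi(z;\omega')|\le B(|\omega|+|\omega'|)|\omega-\omega'|$. Each $\nabla V_e$ is $B\|e\|_\infty$-Lipschitz. The family $\{\psi(\cdot;n):|n|=1\}$ is closed under negation.

Item 2 includes the neurons of Zhu et al. (2024). With $\tilde z=(z,1)$, item 3 includes the ReLU unit

$$\psi(z;a,a')=|a|\,(a^\top\tilde z)_+-|a'|\,(a'^\top\tilde z)_+ \tag{4.1}$$

whenever $Z$ has bounded support and bounded density. Indeed, two unit vectors at distance $\varepsilon$ then have different activation patterns with probability $\mathcal O(\varepsilon)$.

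We measure residuals by

$$\|r\|_*=\max_{|n|=1}V_r(n).$$

For (4.1), this is the dual of the ReLU variation norm (Bach, 2017). We also fix a constant $L>0$ that bounds the operator norm of $\nabla_\theta^2\,\mathbb E[\psi(Z;n)\,(A\phi(\cdot;\theta))(Z)]$ for all $\theta$ and all unit vectors $n$.

### 4.2 Escape from the Lazy Regime to a Limit Cycle

On the model (2.1), the flow is exactly four-dimensional.

**Lemma 4.3 (Exact Reduction).** Let Assumption 4.1 hold and let $\tau=0$. Let $u,v\in\mathbb R^2$ start at $0$ and solve

$$\begin{aligned}
\dot u&=\langle u\rangle\Big[\frac{\alpha_g}{2\alpha}\langle v\rangle\,\Sigma_{ZX}^\top v-\lambda\langle u\rangle\,\Sigma_{XX}u\Big],\\
\dot v&=\frac{\eta_g\alpha_g}{2}\langle v\rangle\Big[\Sigma_{ZX}\big(w-\alpha\langle u\rangle u\big)-\alpha_g\langle v\rangle\,\Sigma_{ZZ}v\Big].
\end{aligned} \tag{4.2}$$

As long as this solution exists, the unique solution of (3.1) is $\mu_t=\mathcal N(0,\Gamma(u_t))$, $\nu_t=\mathcal N(0,\Gamma(v_t))$, where

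$$\Gamma(u)=\begin{pmatrix}1+2|u|^2&2\langle u\rangle u^\top\\ 2\langle u\rangle u&I+2uu^\top\end{pmatrix}.$$

Moreover, $f_t(x)=\alpha\langle u_t\rangle u_t^\top x$ and $g_t(z)=\alpha_g\langle v_t\rangle v_t^\top z$. Finally, $W_2(\mu_t,\mu_0)\ge|u_t|$ and $W_2(\nu_t,\nu_0)\ge|v_t|$.

*Proof.* See §A.1.

**Theorem 4.4 (Limit Cycle at Every Large Scale).** There are absolute constants $c,\alpha_0>0$ with the following property. For every $\alpha\ge\alpha_0$ and all $\alpha_g,\eta_g>0$, there are parameters in (2.1) such that, under Assumption 4.1 and with $\lambda=\tau=0$:

1. The solution of (4.2) converges to a nonconstant, hyperbolically attracting periodic orbit.
2. The coefficient of $x_1$ in $f_t$ has limit superior at least $c\alpha$ and limit inferior at most $-c\alpha$. Furthermore,
$$\limsup_{t\to\infty}\|f_t-f_0\|\ \ge\ \limsup_{t\to\infty}\|r_{f_t}\|\ \ge\ c\alpha.$$
3. $\limsup_{t\to\infty}W_2(\mu_t,\mu_0)\ge c$. If $\eta_g=\alpha^{-2}$, then also
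$$\liminf_{t\to\infty}\big[W_2(\mu_t,\mu_0)+W_2(\nu_t,\nu_0)\big]\ge c.$$
4. In contrast, $f_0=f(\cdot;\mu^*)$ for some $\mu^*$ with $W_2(\mu_0,\mu^*)\le3/\alpha$. The flow with both networks linearized at initialization converges exponentially to $(f_0,0)$.

*Proof.* See §A.2.

Thus bounds on the data, the target and the instrument strength cannot give a long-run error that vanishes with $\alpha$, or even one that stays bounded. No choice of $\alpha_g$ and $\eta_g$ made independently of the problem prevents this.

The cycle also survives regularization, and it occurs within the network class of Zhu et al. (2024). Fix a smooth, odd, increasing function $b$ with bounded derivatives and range $(-2,2)$, such that $b(t)=t$ on $[-1,1]$. For $K>0$, define

$$\phi_K(x;\beta,a)=\tfrac12K^2\,b(\beta/K)\,b\big(a^\top(x,1)/K\big). \tag{4.3}$$

These neurons satisfy their Assumption 4.1, with constants that depend on $K$.

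**Corollary 4.5 (Robustness).** Fix an instance from Theorem 4.4. In each of the following cases, $f_t$ does not converge, $\limsup_t\|f_t-f_0\|\ge c\alpha/2$, and $\limsup_tW_2(\mu_t,\mu_0)\ge c/2$.

1. The parameters in (2.1) are perturbed slightly, and $\lambda\ge0$ is sufficiently small.
2. In addition, both networks use the neurons (4.3), with $K$ sufficiently large.

*Proof.* See §A.3.

For $\lambda>0$, the game (1.1) is strongly convex-concave. There is no conflict with (1.2), which concerns the best iterate and weights the learner's error by $\lambda$.

### 4.3 Global Convergence under Weight Decay

We now return to a general conditional moment equation.

**Theorem 4.6 (Last-Iterate Convergence).** Let Assumption 4.2 hold, with $\lambda=0$ and $\alpha\ge1$. Take any $\mu^*$ with $W_2(\mu_0,\mu^*)\le\bar D/\alpha$, let $r^*$ be the residual of $f(\cdot;\mu^*)$, and set $\bar{\mathcal E}=\bar D^2/2+D/(4\eta_g)$. Suppose that

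$$2\|r^*\|_*+2L\bar{\mathcal E}/\alpha\ \le\ \tau\ \le\ 1.$$

Then the flow (3.1) exists for all time, and the following hold.

1. $W_2(\mu_t,\mu^*)\le(2\bar{\mathcal E})^{1/2}/\alpha$ for every $t\ge0$.
2. The curve $\mu_t$ has finite length in $W_2$. Moreover, $f_t\to f_\infty$ and $g_t\to0$ uniformly.
3. $\|r_{f_\infty}\|_*\le\tau$.
4. $\|r_{f_t}\|_*\le2\tau$ for some $t\le(C/\tau)^{C/\tau^2}$, where $C$ depends only on $B,\bar D,\alpha_g,\eta_g$ and the parameter dimensions.

*Proof.* See §A.4.

Take $\alpha_g=\eta_g=1$. Both functions then move at unit speed, and the adversary is in the feature-learning regime. If $r^*=0$ and $\bar D=\mathcal O(1)$, we may choose $\tau=\mathcal O(\alpha^{-1})$. Theorem 4.4 covers this same choice of $\alpha_g$ and $\eta_g$, so the weight decay cannot be dropped. The adversary is not assumed to represent the residuals $r_f$. We do not claim that the time bound in item 4 is sharp.

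## 5 Applications

### 5.1 Application 1: Linear Instrumental Variables Regression

**Corollary 5.1.** Take the instance constructed for Theorem 4.4 with $\alpha_g=\eta_g=1$, and run (3.1) with $\tau=4\,\mathbb E[Z_1X_1]/\alpha$. Then $f_t(x)\to w_\infty^\top x$, where $|w_\infty-w|\le16/\alpha$.

*Proof.* Weight decay preserves centered Gaussian laws. By the symmetry argument of §A.1, we may therefore take $\sigma(t)=t/2$, for which Assumption 4.2 holds.

Let $c_0=\mathbb E[Z_1X_1]$. The construction has $\Sigma_{ZX}=c_0\operatorname{diag}(1,k)$ with $2\le k\le5/2$. We may take $L=kc_0/8$, $\bar D=3$ and $r^*=0$, so that $\bar{\mathcal E}=21/4$ and $2L\bar{\mathcal E}\le4c_0$. Theorem 4.6 gives $\frac14|\Sigma_{ZX}(w-w_\infty)|=\|r_{f_\infty}\|_*\le4c_0/\alpha$. ∎

### 5.2 Application 2: Nonparametric Equations

**Corollary 5.2.** Let Assumption 4.2 hold, and suppose that the adversary's neurons span a dense subspace of $L^2(Z)$, as those in (4.1) do. Suppose that the equation has a solution $\int\phi\,\mathrm d\mu^\dagger$ with $\chi^2(\mu^\dagger\|\mu_0)<\infty$. Set $\alpha_g=\eta_g=1$, $\bar D^2=2\chi^2(\mu^\dagger\|\mu_0)$ and $\tau=2L\bar{\mathcal E}/\alpha$. Then $f_t$ converges for all large $\alpha$. Its limit satisfies $\|r_{f_\infty}\|_*=\mathcal O(\alpha^{-1})$, and $\|r_{f_\infty}\|\to0$ as $\alpha\to\infty$.

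*Proof.* As in Zhu et al. (2024), take $\mu^*=\mu_0+\alpha^{-1}(\mu^\dagger-\mu_0)$. Then $r^*=0$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian, together with $\mathrm{KL}\le\chi^2$, gives $W_2(\mu_0,\mu^*)\le\bar D/\alpha$. Thus Theorem 4.6 applies.

By its proof, $\Delta_\alpha=\alpha(\theta_\infty-\theta_0)$ is bounded in $L^2(\mu_0)$. Hence $f_\infty=\mathbb E[\nabla\phi(\cdot;\theta_0)^\top\Delta_\alpha]+\mathcal O(\alpha^{-1})$ uniformly. The map $\Delta\mapsto A\,\mathbb E[\nabla\phi(\cdot;\theta_0)^\top\Delta]$ is Hilbert–Schmidt. So along any sequence $\alpha\to\infty$, the residuals have a subsequence converging in $L^2(Z)$. Its limit is orthogonal to every adversary neuron and therefore vanishes. ∎

The corollary applies to nonparametric instrumental variables regression and to policy evaluation. In the latter case, with stationary data and discount factor $\gamma_0$, the bound $\|f-V^\pi\|\le\|r_f\|/(1-\gamma_0)$ shows that $f_\infty$ tends to the value function.

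## 6 Conclusion

A large output scale does not keep neural descent-ascent lazy. On an unregularized conditional moment equation, a nonlinearity of size $\alpha^{-1}$ can accumulate into an error of size $\alpha$. Weight decay of order $\alpha^{-1}$ on a homogeneous adversary prevents this and makes the last iterate converge.

Our example depends on $\alpha$, and we do not estimate its escape time. It also does not rule out guarantees for averaged or selected iterates. We leave open whether a single nonparametric problem can cycle for arbitrarily large $\alpha$, and whether Theorem 4.6 extends to a learner that is not lazy.

## References

An, J. and Wang, L. (2026). Local algebraic stability of Wasserstein gradient descent-ascent and mean field Langevin dynamics without spectral gap. arXiv:2610.35528.

Azulay, S. et al. (2021). On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*.

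Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.

Boix-Adserà, E. and Littwin, E. (2023). Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.

Chen, Z., Nitanda, A., Gretton, A. and Suzuki, T. (2025). Towards a unified analysis of neural networks in nonparametric instrumental variable regression: Optimization and generalization. arXiv:2511.14710.

Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.

Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.

Domingo-Enrich, C., Jelassi, S., Mensch, A., Rotskoff, G. and Bruna, J. (2020). A mean-field analysis of two-player zero-sum games. *NeurIPS*.

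Hajjar, K. and Chizat, L. (2023). On the symmetries in the dynamics of wide two-layer neural networks. *Electronic Research Archive*.

Krechetnikov, R. and Marsden, J. E. (2007). Dissipation-induced instabilities in finite dimensions. *Reviews of Modern Physics*.

Liao, L., Chen, Y.-L., Yang, Z., Dai, B., Wang, Z. and Kolar, M. (2020). Provably efficient neural estimation of structural equation model: An adversarial approach. arXiv:2007.01290.

Lu, Y. (2023). Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: A mean-field perspective. *ICML*.

Mourrat, J.-C. (2026). PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.

Mourrat, J.-C. and Pillaud-Vivien, L. (2026). Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.

Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

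Patel, D. and Vlatakis-Gkaragkounis, E.-V. (2025). Solving neural min-max games: The role of architecture, initialization & dynamics. arXiv:2512.00389.

Petit, R., Poon, C. and Peyré, G. (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

Sanders, J., Verhulst, F. and Murdock, J. (2007). *Averaging Methods in Nonlinear Dynamical Systems*. Springer.

Saxe, A., McClelland, J. and Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.

Seo, G., Shin, M., Monmarché, P. and Choi, B. (2026). Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564.

Vlatakis-Gkaragkounis, E.-V., Flokas, L. and Piliouras, G. (2019). Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. *NeurIPS*.

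Vlatakis-Gkaragkounis, E.-V., Flokas, L. and Piliouras, G. (2021). Solving min-max optimization with hidden structure via gradient descent ascent. *NeurIPS*.

Wai, H.-T., Yang, Z., Wang, Z. and Hong, M. (2020). Provably efficient neural GTD for off-policy learning. *NeurIPS*.

Wang, G. and Chizat, L. (2026). Local convergence of mean-field Langevin dynamics: From gradient flows to linearly monotone games. arXiv:2602.11999.

Zhu, Y., Zhang, Y., Wang, Z., Yang, Z. and Chen, X. (2024). A mean-field analysis of neural stochastic gradient descent-ascent for functional minimax optimization. arXiv:2404.12312; *JMLR* 27 (2026). Statement numbers refer to the arXiv version.

## A Proof of Main Results

### A.1 Proof of Lemma 4.3

**Symmetry.** Write $\sigma(t)=t/2+\varsigma(t)$, where $\varsigma$ is even. If $\mu$ is a centered Gaussian, then $\int\beta\,\varsigma(a^\top x)\,\mathrm d\mu=0$, so $f(x;\mu)=\frac\alpha2\mathbb E_\mu[\beta a]^\top x$. The same holds for $g$.

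The functions $g-2\lambda f$ and $Y-f-g$ are then odd in $(X,Z)$. Since the law of $(X,Z)$ is symmetric, $\varsigma$ drops out of both first variations. Each neuron follows

$$\dot\beta=h^\top a,\qquad\dot a=\beta h, \tag{A.1}$$

where, for the learner and the adversary respectively,

$$h=\frac1{2\alpha}\mathbb E[(g-2\lambda f)X],\qquad h=\frac{\eta_g\alpha_g}2\mathbb E[(Y-f-g)Z]. \tag{A.2}$$

These linear flows preserve centered Gaussian laws.

**Covariance.** Let $\Lambda_t$ be the fundamental matrix of (A.1), and let $J=\operatorname{diag}(-1,I)$. The generator is symmetric and anticommutes with $J$, so $\Lambda_tJ\Lambda_t^\top=J$. Since $\beta^2-|a|^2$ is conserved, the first column $\Lambda_te_0$ equals $(\langle u\rangle,u)$, where $\dot u=\langle u\rangle h$. From $I=J+2e_0e_0^\top$ we get

$$\Lambda_t\Lambda_t^\top=J+2(\Lambda_te_0)(\Lambda_te_0)^\top=\Gamma(u).$$

This gives the formulas for $f_t$ and $g_t$. Substituting them into (A.2) gives (4.2).

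The eigenvalues of $\Gamma(u)$ are $(\langle u\rangle\pm|u|)^2$ and $1$. Therefore

$$W_2\big(\mathcal N(0,\Gamma(u)),\mu_0\big)^2=(\langle u\rangle+|u|-1)^2+(\langle u\rangle-|u|-1)^2\ge|u|^2. \tag{A.3}$$

**Uniqueness.** Couple any other solution to this one through the initial neurons, and let $\Delta_t$ be their distance in $L^2$. On a bounded time interval, the network outputs differ by at most $C\Delta_t$ uniformly. Hence the velocity fields differ by at most $C\Delta_t(1+|\theta|)$ at a point $\theta$. Our velocity field is linear, and so globally Lipschitz. Thus $\Delta_t\le C\int_0^t\Delta_s\,\mathrm ds$, and $\Delta\equiv0$. ∎

### A.2 Proof of Theorem 4.4

**Step 1: Two coupled oscillators.** Define

$$\rho=\alpha\sqrt{\eta_g},\qquad\chi=\alpha_g\sqrt{\eta_g},\qquad k_1=1,\qquad k_2=k=pq_2/q_1,\qquad d_j=6\chi q_j^2/q_1.$$

Change time by $\mathrm ds/\mathrm dt=\chi q_1\langle u\rangle\langle v\rangle/36$, and let primes denote derivatives in $s$. For $\lambda=0$, the system (4.2) becomes $v_j=\rho u_j'/k_j$ and

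$$u_j''+d_j\gamma u_j'+k_j^2u_j=\frac{k_j^2w_j}{\alpha\langle u\rangle},\qquad\gamma=\frac{\langle v\rangle}{\langle u\rangle}. \tag{A.4}$$

Put $\delta=1/\alpha$, and choose

$$k=2+\delta/2,\qquad d_2=\epsilon,\qquad d_1=\kappa m,\qquad w_2=\alpha\sqrt m.$$

We will fix the positive numbers $\epsilon$, $\kappa$ and $m$ in that order. They are realized in (2.1) by

$$q_1=\frac{d_1}{6\chi},\qquad q_2=\frac{\sqrt{d_1d_2}}{6\chi},\qquad p=k\sqrt{d_1/d_2}.$$

All four model parameters lie in $(0,1]$ once $m$ is small.

With $u=(\xi,\sqrt m\,\zeta)$, equation (A.4) reads

$$\xi''+\xi=\delta F-\kappa m\gamma\xi',\qquad\zeta''+\epsilon\gamma\zeta'+k^2\zeta=k^2F, \tag{A.5}$$

where

$$F=(1+\xi^2+m\zeta^2)^{-1/2},\qquad\gamma=F\,\big(1+\rho^2\xi'^2+m\rho^2\zeta'^2/k^2\big)^{1/2}.$$

The system is smooth in $m$ at $m=0$, and its initial state is the origin.

**Step 2: The energy balance.** At $m=0$, the first equation conserves

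$$H=\tfrac12\xi'^2+\mathcal V(\xi),\qquad\mathcal V(\xi)=\tfrac12\xi^2-\delta\operatorname{arsinh}\xi.$$

We have $|\mathcal V''-1|=\delta|\xi|\langle\xi\rangle^{-3}\le2\delta/5$. Thus $\mathcal V$ has a unique minimizer $\xi_*>0$, with $\mathcal V(\xi_*)<0$. Every higher level of $H$ is a periodic orbit, whose frequency we call $\Omega$. Sturm comparison for $(\xi')''+\mathcal V''\xi'=0$ gives $|\Omega^2-1|\le2\delta/5$. Hence, for small $\delta$ and at every energy,

$$2\Omega\le2+2\delta/5<k<5/2<3\Omega. \tag{A.6}$$

Along such an orbit, the second equation in (A.5) is linear with periodic coefficients. For $\epsilon>0$, its monodromy $\mathsf M_H$ is a strict contraction in the norm $(k^2\zeta^2+\zeta'^2)^{1/2}$. For $\epsilon=0$, the monodromy has no eigenvalue $1$, by (A.6). So there is a unique periodic solution $\zeta_{H,\epsilon}$, and it is smooth in $H$ and $\epsilon\ge0$.

Let $G=\xi/\langle\xi\rangle$, so that $G'=\langle\xi\rangle^{-3}\xi'$. For $m>0$, expanding $F$ in (A.5) gives

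$$H'=-m\Big(\frac\delta2G'\zeta^2+\kappa\gamma\xi'^2\Big)+\mathcal O(m^2) \tag{A.7}$$

on compact sets. Accordingly, we define the following integrals over one period of the orbit with $m=0$:

$$P_\epsilon(H)=-\frac\delta2\oint G'\zeta_{H,\epsilon}^2\,\mathrm ds,\qquad Q(H)=\oint\gamma\xi'^2\,\mathrm ds>0.$$

Let $\mathsf T=1+k^{-2}\partial_s^2$ act on periodic functions, and abbreviate $\zeta=\zeta_{H,0}=\mathsf T^{-1}F$. If time is measured from a turning point, then $\zeta$ is even and $G'$ is odd. Hence $P_0=0$. Differentiating the second equation in (A.5) gives $\partial_\epsilon\zeta_{H,\epsilon}|_{\epsilon=0}=-k^{-2}\mathsf T^{-1}(\gamma\zeta')$. Since $\mathsf T$ is self-adjoint,

$$P(H):=\partial_\epsilon P_\epsilon(H)\big|_{\epsilon=0}=\frac\delta{k^2}\oint\gamma\,\zeta'\;\mathsf T^{-1}(G'\zeta)\,\mathrm ds. \tag{A.8}$$

The next lemma is the main estimate. It shows that friction in the second oscillator supplies energy to the first, up to a level that does not depend on $\alpha$.

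**Lemma A.1 (Energy Gain).** There are absolute constants $H_1,\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and all $\rho>0$:

1. $P(H)>0$ for every $H\in[0,H_1]$;
2. $P(H)/Q(H)\to0$ as $H\to\infty$.

*Proof.* See §B.

**Step 3: Choice of the frictions.** By Lemma A.1, there is $H_2>H_1$ at which $P/Q$ is smaller than its positive minimum over $[0,H_1]$. Since $P_\epsilon/\epsilon\to P$ uniformly on $[0,H_2]$, we can fix $\epsilon>0$ such that

$$\max\Big\{0,\frac{P_\epsilon(H_2)}{Q(H_2)}\Big\}<\min_{[0,H_1]}\frac{P_\epsilon}Q.$$

By Sard's theorem, choose a regular value $\kappa$ of $P_\epsilon/Q$ strictly between these two numbers. Set $N=P_\epsilon-\kappa Q$, and let $H_*$ be its first positive zero. Then $H_1<H_*<H_2$ and $N'(H_*)<0$.

Fix $\iota>0$ so small that $-\iota>\mathcal V(\xi_*)$, $H_*-2\iota>H_1$, $N>0$ on $[-\iota,H_*)$, and $N'<0$ on $[H_*-\iota,H_*+\iota]$.

**Step 4: The return map.** Constants in this step may depend on everything except $m$. Consider the section $\{\xi'=0,\ \xi<\xi_*\}$, with coordinates $H$ and

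$$y=(\zeta,\zeta')-(\zeta_{H,\epsilon},\zeta_{H,\epsilon}').$$

We measure $y$ in the norm of Step 2. The initial state lies on the section and has $H=0$.

For $H\in[-\iota,H_*+\iota]$, bounded $y$ and small $m$, the return map is smooth and has the form

$$H^{\rm new}=H+m\,n(H,y,m),\qquad y^{\rm new}=\mathsf M_Hy+m\,\tilde n(H,y,m).$$

Here $n(H,0,0)=N(H)$ by (A.7), and $\|\mathsf M_H\|\le\varrho<1$ by compactness.

It follows that $|y|\le C_1m$ after $\mathcal O(\log(1/m))$ returns, and that this bound persists if $C_1$ is large enough. During these returns, $H$ changes by $\mathcal O(m\log(1/m))<\iota$. Afterwards,

$$H^{\rm new}=H+mN(H)+\mathcal O(m^2).$$

By the signs of $N$, the iterates enter the box $\{|H-H_*|\le\iota,\ |y|\le C_1m\}$, and this box is invariant. On the box, for some $c_1>0$,

$$|\partial_HH^{\rm new}|\le1-c_1m,\qquad|\partial_yH^{\rm new}|+|\partial_Hy^{\rm new}|=\mathcal O(m),\qquad\|\partial_yy^{\rm new}\|\le\varrho+\mathcal O(m).$$

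For small $m$, the return map is therefore a strict contraction of the box in the norm $|H|+\sqrt m\,|y|$. Its fixed point gives a hyperbolically attracting periodic orbit whose basin contains the origin. On this orbit, $H\ge H_*-\iota-\mathcal O(m)>H_1$. The trajectory is bounded, so the time change preserves these conclusions. This proves item 1.

**Step 5: Size of the cycle.** Since $H\le\xi^2+\xi'^2+\delta^2/2$, the cycle satisfies $\xi^2+\xi'^2\ge H_1/2$ when $\delta^2\le H_1$. At its two turning points, $\xi$ has opposite signs and $|\xi|\ge(H_1/2)^{1/2}$.

The coefficient of $x_1$ in $f_t$ is $\alpha\langle u\rangle\xi$, and

$$6\|r_{f_t}\|=\|f_t-f_0\|\ge|\alpha\langle u\rangle\xi-1|/\sqrt3.$$

This proves item 2. Item 3 follows from Lemma 4.3, because $|u|\ge|\xi|$ and $|v|\ge\rho|\xi'|$, and $\rho=1$ when $\eta_g=\alpha^{-2}$.

For item 4, solve $\alpha\langle u^*\rangle u^*=w$ and take $\mu^*=\mathcal N(0,\Gamma(u^*))$. Then $|u^*|\le\sqrt2/\alpha$, and (A.3) gives $W_2(\mu_0,\mu^*)\le3/\alpha$ for large $\alpha$.

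The symmetry argument of §A.1 also applies to the linearized networks. It gives (4.2) with $\langle u\rangle$ and $\langle v\rangle$ replaced by $1$. In the form (A.4), this is

$$u_j''+d_ju_j'+k_j^2(u_j-w_j/\alpha)=0.$$

These are damped linear oscillators, so $\alpha u\to w$ and $v\to0$ exponentially. ∎

### A.3 Proof of Corollary 4.5

The system (4.2) depends smoothly on $\lambda$ and on the model parameters. The first case therefore follows from Lemma C.1(1).

For the second case, append the constant $1$ to $X$ and $Z$. This appends a diagonal entry $1$ to each moment matrix, and a coordinate $w_3=0$. The subspace $u_3=v_3=0$ is invariant, and these two variables enter the other equations only quadratically. At $\lambda=0$, their own equation is $u_3''+d_3\gamma u_3'+k_3^2u_3=0$ with $d_3,k_3>0$. The cycle is thus hyperbolically attracting in the six-dimensional system as well. This persists under the perturbations of the first case.

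Now run the flow with the neurons (4.3). Define $h$ by (A.2), using the actual networks and the extended inputs. Define $u$, $v$ and $\Lambda_t$ from $h$ as in §A.1.

While $(u,v)$ stays in the ball of Lemma C.1(2), the norm $\|\Lambda_t\|=\langle u\rangle+|u|$ is bounded independently of $K$. So for some $c_2>0$, every neuron with $|\theta_0|\le c_2K$ remains in the region where (4.3) is bilinear. For these neurons, $\theta_t=\Lambda_t\theta_0$. The other neurons have total mass at most $Ce^{-K^2/C}$, and $|\phi_K|\le2K^2$. Hence

$$\sup_x\big|f_t(x)-\alpha\langle u\rangle u^\top(x,1)\big|\to0\qquad\text{as }K\to\infty,$$

uniformly over those times. The same holds for $g_t$.

Thus $(u,v)$ solves the six-dimensional version of (4.2) up to a forcing that tends to zero uniformly. By Lemma C.1(2), for large $K$ it never leaves the ball, and it passes close to both turning points at arbitrarily late times. This proves the claims about $f_t$.

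Finally, the total variation distance between $\mu_t$ and $\mathcal N(0,\Gamma(u_t))$ tends to zero uniformly in $t$. The Wasserstein bound follows from (A.3) and the lower semicontinuity of $W_2$ under weak convergence. ∎

### A.4 Proof of Theorem 4.6

Write $r_t=r_{f_t}$, $M_t=\alpha_g\mathbb E|\omega_t|^2$, and $U_t(\theta)=\mathbb E[g_t(Z)(A\phi(\cdot;\theta))(Z)]$. The flow is

$$\dot\theta_t=-\alpha^{-1}\nabla U_t(\theta_t),\qquad\dot\omega_t=\eta_g\alpha_g\big[\nabla V_{r_t-g_t}(\omega_t)-2\tau\omega_t\big].$$

By Assumption 4.2, this is a locally Lipschitz equation for $(\theta,\omega)$ in $L^2$. It has a unique solution as long as the second moments stay bounded. Below, $c$ and $C$ denote positive constants with the dependence stated in item 4.

**Step 1: An energy inequality.** Couple $\theta^*\sim\mu^*$ optimally with $\theta_0$, and set

$$\mathcal E_t=\frac{\alpha^2}2\mathbb E|\theta_t-\theta^*|^2+\frac1{4\eta_g}\mathbb E|\omega_t|^2.$$

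Then $\mathcal E_0\le\bar{\mathcal E}$. Homogeneity gives $\|\nabla^2U_t\|\le LM_t$. By Taylor's formula, the derivative of the first term is

$$\alpha\,\mathbb E\big[\nabla U_t(\theta_t)^\top(\theta^*-\theta_t)\big]\le\mathbb E[g_t(r^*-r_t)]+LM_t\mathcal E_t/\alpha.$$

By Euler's identity $\omega^\top\nabla V_e(\omega)=2V_e(\omega)$, the derivative of the second term is exactly $\mathbb E[g_t(r_t-g_t)]-\tau M_t$. Since $\mathbb E[g_tr^*]\le M_t\|r^*\|_*$, adding the two gives

$$\dot{\mathcal E}_t\le-\|g_t\|^2-M_t\big(\tau-\|r^*\|_*-L\mathcal E_t/\alpha\big).$$

The last factor is nonnegative when $\mathcal E_t\le2\bar{\mathcal E}$, and it is at least $\tau/2$ when $\mathcal E_t\le\bar{\mathcal E}$. Hence

$$\mathcal E_t\le\bar{\mathcal E}\ \text{ for all }t,\qquad\int_0^\infty M_t\,\mathrm dt\le\frac{2\bar{\mathcal E}}\tau. \tag{A.9}$$

This proves global existence and item 1.

**Step 2: Convergence.** From (A.9) and Assumption 4.2, we have $M_t+\|r_t\|_\infty\le C$ and

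$$\|g_t\|_\infty+\alpha(\mathbb E|\dot\theta_t|^2)^{1/2}+\|\dot f_t\|_\infty+\|\dot r_t\|_\infty+|\dot M_t|\le CM_t.$$

The right side is integrable. So $\theta_t$ has finite length in $L^2$, $f_t$ converges uniformly, and $M_t\to0$. This proves item 2.

**Step 3: A large residual makes the adversary grow.** Let $n_t=\omega_t/|\omega_t|$, and let $\nabla_S$ be the gradient on the sphere. By homogeneity,

$$\dot n_t=\eta_g\alpha_g\nabla_SV_{r_t-g_t}(n_t),\qquad\frac{\mathrm d}{\mathrm dt}\log|\omega_t|^2=4\eta_g\alpha_g\big[V_{r_t-g_t}(n_t)-\tau\big]. \tag{A.10}$$

The inequality $x^\top(x-y)\ge-|y|^2/4$ shows that, along every neuron,

$$\frac{\mathrm d}{\mathrm dt}V_{r_t}(n_t)\ge-C\|\dot r_t\|_\infty-C\|g_t\|_\infty^2\ge-C_2M_t.$$

Put $I(t)=C_2\int_0^tM_s\,\mathrm ds$, so that $I(\infty)\le C/\tau$. We claim that, for $0<\varepsilon\le1$ and $s\le t$,

$$\|r_s\|_*\ge\tau+3\varepsilon\ \text{ and }\ I(t)-I(s)\le\varepsilon\quad\Longrightarrow\quad1+t\le C\varepsilon^{-2}(1+s). \tag{A.11}$$

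The map $\omega_0\mapsto\omega_s$ is a positively homogeneous bijection, and both it and its inverse are $e^{Cs}$-Lipschitz. Some initial direction is therefore sent to a maximizer of $V_{r_s}$ on the sphere. All initial directions in a cap of radius $c\varepsilon e^{-Cs}$ around it satisfy $V_{r_s}(n_s)\ge\tau+2\varepsilon$.

Along these neurons, $V_r(n)\ge\tau+\varepsilon$ throughout $[s,t]$. The integral of $|V_g(n)|$ over $[s,t]$ is at most $C$. By (A.10) and the rotation invariance of $\nu_0$,

$$C\ge M_t\ge c\,\varepsilon^De^{-Cs}e^{c\varepsilon(t-s)}.$$

Taking logarithms proves (A.11).

**Step 4: The limit.** Suppose that $\|r_{f_\infty}\|_*>\tau$. For small $\varepsilon$ and large $s$, both hypotheses of (A.11) then hold for every $t\ge s$. This is impossible, which proves item 3.

For item 4, take $\varepsilon=\tau/3$ and $s_0=0$. If $\|r_{s_j}\|_*\ge2\tau$, then (A.11) gives a time $s_{j+1}$ with

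$$I(s_{j+1})=I(s_j)+\varepsilon,\qquad1+s_{j+1}\le C\tau^{-2}(1+s_j).$$

This can happen at most $I(\infty)/\varepsilon\le C\tau^{-2}$ times, which proves item 4. ∎

## B Supporting Lemma: Proof of Lemma A.1

Throughout this section $m=\epsilon=0$. Thus $F=\langle\xi\rangle^{-1}$, $G=\xi F$ and $\zeta=\mathsf T^{-1}F$. The operator $\mathsf T$ multiplies the $j$-th harmonic by $\ell_j=1-j^2\Omega^2/k^2$.

### B.1 Large Energies

Fix $\delta$ and $\rho$. By (A.6), $|\ell_j|\ge c_\delta(1+j^2)$ uniformly in $H$. Hence $\mathsf T^{-1}$ is uniformly bounded from $L^1$ to $L^\infty$ and from $L^\infty$ to $C^1$. Since $|F|\le1$ and $\oint|G'|\le4$, equation (A.8) gives $|P|\le C_\delta\oint\gamma$.

For any $K>0$, splitting the integral according to whether $|\xi'|\le K$ gives

$$\oint\gamma\le C\langle\rho K\rangle+Q/K^2.$$

By the Cauchy–Schwarz inequality, $Q\ge c(\max\xi-\min\xi)^2/\max\langle\xi\rangle$, which tends to infinity with $H$. Letting $H\to\infty$ and then $K\to\infty$ proves item 2.

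### B.2 Expansion of the Orbits

From now on, primes denote derivatives in the angle $\vartheta=\Omega s$. We write $[h]_j$ for the coefficient of $\cos j\vartheta$ in $h$. We parameterize the even periodic solutions by $R=[\xi]_1$. With $\xi=\xi_*+Rh$, the equation of motion is

$$\Omega^2h''+h=\delta h\int_0^1\frac{\mathrm dF}{\mathrm d\xi}(\xi_*+tRh)\,\mathrm dt,\qquad[h]_1=1.$$

At $R=\delta=0$, it is solved by $\Omega=1$ and $h=\cos\vartheta$. Its derivative in $(\Omega^2,h)$ is invertible there, on even periodic functions with this normalization. By the implicit function theorem, $\Omega$ and $\xi\in C^3$ are smooth functions of $(R,\delta)$ near the origin, for both signs of $R$ and $\delta$. Uniqueness gives

$$\xi(\vartheta;-R,\delta)=\xi(\vartheta+\pi;R,\delta)=-\xi(\vartheta;R,-\delta),\qquad\xi(\vartheta;R,0)=R\cos\vartheta.$$

It also shows that $\Omega$ is even in $\delta$, so $\Omega=1+\mathcal O(\delta^2)$.

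Let $h^\pm(\vartheta)=\frac12[h(\vartheta)\pm h(\vartheta+\pi)]$. Thus $h^+$ contains the even harmonics of $h$, and $h^-$ contains the odd ones. The symmetries above give the following parities.

| | in $R$ | in $\delta$ |
|---|---|---|
| $\xi^+,\ G^+$ | even | odd |
| $\xi^-,\ G^-$ | odd | even |
| $F^+$ | even | even |
| $F^-$ | odd | odd |

All these functions are constant in $\vartheta$ when $R=0$.

The function $\xi_1=\partial_\delta\xi|_{\delta=0}$ is the $\pi$-periodic solution of $\xi_1''+\xi_1=F_0$, where $F_0=\langle R\cos\vartheta\rangle^{-1}$. Also, $\partial_\delta G|_{\delta=0}=F_0^3\xi_1$. Taylor expansion gives the following coefficients, each up to a factor $1+\mathcal O(R^2)$.

| | mean | $[\,\cdot\,]_2$ | $[\,\cdot\,]_4$ |
|---|---|---|---|
| $F_0$ | $1$ | $-R^2/4$ | $3R^4/64$ |
| $\xi_1$ | $1$ | $R^2/12$ | $-R^4/320$ |
| $F_0^3$ | $1$ | $-3R^2/4$ | $15R^4/64$ |
| $F_0^3\xi_1$ | $1$ | $-2R^2/3$ | $R^4/5$ |

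The last entry comes from $\frac{15}{64}-\frac1{320}-\frac1{32}=\frac15$.

Below, $o(1)$ tends to zero as $(R,\delta)\to0$, uniformly in $\vartheta$ and $\rho$. The two tables yield

$$\begin{aligned}
F^+&=\bar F-\tfrac14R^2(\cos2\vartheta+o(1)),&F^-&=-\delta R(\cos\vartheta+o(1)),\\
(G^+)'&=\tfrac43\delta R^2(\sin2\vartheta+o(1)),&(G^-)'&=-R(\sin\vartheta+o(1)),
\end{aligned} \tag{B.1}$$

where $\bar F=1+o(1)$ is constant in $\vartheta$. They also yield

$$[G]_4=\tfrac15\delta R^4(1+o(1))+\mathcal O(\delta^3R^2). \tag{B.2}$$

Since $(\xi^\pm)'$ vanish at $0$ and $\pi$, the parities further give

$$(\xi^-)'=-R\sin\vartheta\,(1+\mathcal O(\delta^2)),\qquad(\xi^+)'=\mathcal O(\delta R^2)\sin\vartheta.$$

Now $\gamma=F\langle\rho\Omega\xi'\rangle$, and $\log\langle\rho x\rangle$ is a $1$-Lipschitz function of $\log|x|$ for every $\rho$. Therefore, with $\bar\gamma=\langle\rho R\sin\vartheta\rangle$,

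$$\gamma^+=(1+o(1))\bar\gamma,\qquad|\gamma^-|\le C\delta R\,\bar\gamma, \tag{B.3}$$

uniformly in $\rho$.

An orbit with $H\ge0$ covers the set $\{\mathcal V\le0\}$, an interval of length $2\delta(1+\mathcal O(\delta^2))$. The orbit's own range has length $2R(1+\mathcal O(\delta^2))$. Hence $R\ge0.99\,\delta$ for small $\delta$.

For fixed $R$, the energy tends to $R^2/2$ as $\delta\to0$. It thus suffices to prove $P>0$ whenever $0.99\,\delta\le R\le R_0$, for a small absolute constant $R_0$. Item 1 then holds with $H_1=R_0^2/4$ and a small $\delta_0$.

### B.3 Positivity

The choice $k=2+\delta/2$ gives

$$\ell_1=\tfrac34+o(1),\qquad\ell_2=\tfrac\delta2(1+o(1)).$$

On functions with no second harmonic, $\mathsf T^{-1}$ is bounded from $L^\infty$ to $C^1$ by an absolute constant.

**The function $\zeta$.** Set $\Xi=-[F]_2/\ell_2=(1+o(1))R^2/(2\delta)$. By (B.1),

$$\begin{aligned}
\zeta^+&=1+o(1)-\Xi\cos2\vartheta,&(\zeta^+)'&=2\Xi(\sin2\vartheta+o(1)),\\
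\zeta^-&=-\tfrac43\delta R(\cos\vartheta+o(1)),&(\zeta^-)'&=\tfrac43\delta R(\sin\vartheta+o(1)).
\end{aligned} \tag{B.4}$$

**The function $\Upsilon=\mathsf T^{-1}(G'\zeta)$.** The product $G'\zeta$ is odd in $\vartheta$. Multiplying (B.1) and (B.4) gives

$$\begin{aligned}
(G'\zeta)^-&=-R(\sin\vartheta+o(1))+\mathcal O(R\Xi),\\
(G'\zeta)^+&=2\delta R^2(\sin2\vartheta+o(1))-\Xi\,(G^+)'\cos2\vartheta.
\end{aligned}$$

The last term is $\mathcal O(R^4)$, and its coefficient of $\sin2\vartheta$ is exactly $2\Xi[G]_4$. The leading term in (B.2) is positive, so this coefficient is at least $-C\delta^2R^4=-o(\delta R^2)$. This sign is what allows $R$ to reach a constant independent of $\delta$.

Dividing by $\ell_2$, we find that the coefficient $\Theta$ of $\sin2\vartheta$ in $\Upsilon$ satisfies $\Theta\ge(4-o(1))R^2$. The rest of $\Upsilon^+$ is $\mathcal O(\delta R^2+R^4)=o(\Theta)$. Hence

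$$\Upsilon^+=\Theta(\sin2\vartheta+o(1)),\qquad\Upsilon^-=-\tfrac43R(\sin\vartheta+o(1))+\mathcal O(R\Xi). \tag{B.5}$$

**The integrand.** Let $\Pi=2\Xi\Theta$, so that $\Pi\ge(4-o(1))R^4/\delta$. From (B.4) and (B.5),

$$(\Upsilon\zeta')^+=\Pi(\sin^22\vartheta+o(1))-\tfrac{16}9\delta R^2(\sin^2\vartheta+o(1))+\mathcal O(R^4).$$

We have $R^4=\mathcal O(\delta\Pi)$. Since $R\ge0.99\,\delta$, we also have $\frac{16}9\delta R^2\le\frac12\Pi$. Therefore

$$(\Upsilon\zeta')^+\ge\Pi\big(\sin^22\vartheta-\tfrac12\sin^2\vartheta-o(1)\big).$$

For the odd harmonics,

$$\delta R\,|(\Upsilon\zeta')^-|\le C\delta R\,(\Theta\delta R+R\Xi+R\Xi^2)\le C(\delta^3+\delta+R^2)\,\Pi=o(\Pi).$$

Even and odd harmonics are orthogonal. Combining the last two displays with (A.8) and (B.3), we obtain

$$\frac{k^2}{\delta\Omega}P=\int_0^{2\pi}\gamma\,\Upsilon\zeta'\,\mathrm d\vartheta\ \ge\ \Pi\int_0^{2\pi}\bar\gamma\,\Big[\sin^2\vartheta\,\big(\tfrac72-4\sin^2\vartheta\big)-o(1)\Big]\,\mathrm d\vartheta. \tag{B.6}$$

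**Uniformity in $\rho$.** As functions of $|\sin\vartheta|$, the weight $\bar\gamma$ is increasing and $\bar\gamma/|\sin\vartheta|$ is decreasing. Chebyshev's inequality for monotone functions therefore gives

$$\frac{\int\bar\gamma\sin^2\vartheta}{\int\bar\gamma}\ge\frac12,\qquad\frac{\int\bar\gamma\sin^4\vartheta}{\int\bar\gamma\sin^2\vartheta}\le\frac{\int|\sin\vartheta|^5}{\int|\sin\vartheta|^3}=\frac45.$$

The right side of (B.6) is thus at least $\Pi\,(\frac3{20}-o(1))\int\bar\gamma$. This is positive once $R$ and $\delta$ are below absolute constants, which proves item 1. ∎

## C Technical Results

**Lemma C.1 (Persistence of an Attracting Cycle).** Let $\mathcal C$ be a hyperbolically attracting periodic orbit of a smooth equation $\dot z=\mathsf F(z)$ in $\mathbb R^n$, and let $z_0$ lie in its basin. There is a ball $\mathcal K$ such that, for every $\varepsilon>0$, the following hold.

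1. Every smooth field sufficiently close to $\mathsf F$ in $C^1(\mathcal K)$ has a hyperbolically attracting periodic orbit within Hausdorff distance $\varepsilon$ of $\mathcal C$, and its basin contains $z_0$.
2. There is $\iota>0$ with the following property. Suppose that $\dot z=\mathsf F(z)+e(t)$, $z(0)=z_0$, and $|e(t)|\le\iota$ until $z$ first leaves $\mathcal K$. Then $z$ never leaves $\mathcal K$, and it comes within $\varepsilon$ of every point of $\mathcal C$ at arbitrarily late times.

*Proof.* Let $\mathcal K$ contain the closure of the unperturbed trajectory in its interior. Choose a small disc transverse to $\mathcal C$ on which the return map is a strict contraction in an adapted norm. The unperturbed trajectory reaches the interior of this disc in finite time.

By Gronwall's inequality, a small perturbation changes this first arrival, and each later circuit, by a uniformly small amount. The perturbed trajectory therefore reaches the disc, returns to it forever, and follows $\mathcal C$ closely on each circuit. This proves item 2. In item 1, the perturbed return map is also $C^1$-close to the original one, so it is still a strict contraction of the disc. ∎
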